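# The Singular Value Decomposition to Any Precision with $O(\log^3 n)$ Matrix Multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract.** High order methods refine a singular value decomposition (SVD) with few matrix multiplications, provided that the initial error is small compared with the gaps between the singular values. We give a method which needs no initial approximation and no gap, and whose number of multiplications is bounded independently of the accuracy. Let $M$ be a complex $n\times n$ matrix of norm at most one and let $b=\lceil\log_2(n/\varepsilon)\rceil$. A Las Vegas algorithm computes an SVD of $M$ with backward error $\varepsilon$ from an expected number $O(\log^3n)$ of exact multiplications of $n\times n$ matrices with $O(b)$-bit entries. The remaining work is an expected $O(n^2b\log^3(nb))$ bit operations. If $\log(1/\varepsilon)\le n^{O(1)}$, then $O(\log^2n)$ multiplications suffice. The same bounds hold for the Hermitian eigenproblem. The method uses exact integer arithmetic and has large constants, so the result is one of complexity theory.

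## 1. Introduction

### 1.1. Notations and main goal

Let $M\in\mathbb C^{m\times n}$ with $m\ge n\ge2$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\log$ for $\log_2$, and $E(W)=W^*W-I$. An *$\varepsilon$-SVD* of $M$ is a triplet $U\in\mathbb C^{m\times n}$, $V,\Sigma\in\mathbb C^{n\times n}$, with $\Sigma$ diagonal and nonnegative, such that
$$\max\big(\|E(U)\|,\ \|E(V)\|,\ \|U^*MV-\Sigma\|,\ \|M-U\Sigma V^*\|\big)\le\varepsilon. \tag{1.1}$$

Armentano and Yakoubsohn [1] reach such a triplet with $O(\log\log(1/\varepsilon))$ matrix multiplications, interleaved with entrywise operations. They need a starting point whose error is below a power of the smallest gap. Our goal is to bound the number of multiplications for *every* matrix, with no starting point.

Such a count requires limits on the length of the entries and on the work done outside the multiplications. Fix an integer $b\ge\log n$. We may assume that $b$ exceeds any given absolute constant.

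1. A number is *short* if its real and imaginary parts are multiples of $2^{-O(b)}$ of modulus at most $2^{O(b)}$. A matrix is short if its entries are.
2. A *product* is an exact multiplication of two short $n\times n$ matrices. A multiplication of order $O(n)$ amounts to $O(1)$ products. Independent multiplications whose orders add up to $n$ form one block diagonal product.
3. The *overhead* is the number of all other bit operations, with random access to memory and to random bits. We put
$$\Upsilon=n^2b\log(nb)+nb\log^2(nb).$$
4. A matrix is *available* at some cost if, for any constant $c$ fixed in advance, a short matrix within $2^{-cb}$ of it can be computed at that cost.

For integers of $k$ bits, multiplication, division and square root cost $O(k\log k)$ [12]. The extended Euclidean algorithm and rational reconstruction cost $O(k\log^2k)$ [26].

### 1.2. Construction of the method

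We diagonalize a Hermitian matrix by cutting its spectrum into two parts of comparable size, for $O(\log n)$ levels. There are three difficulties.

1. *The gap at the cut may be as small as $\varepsilon$.* One inversion of an ill-conditioned matrix magnifies it. We obtain this inverse with $O(\log n)$ products by running Newton's iteration in the $2$-adic metric.
2. *The cut may lie deep inside nested clusters.* Bisection would need about $\log(1/\varepsilon)$ trials to find it. We find its position and its scale with one further inversion.
3. *The sign iteration takes longer as $b$ grows.* We change the matrix without changing its sign, so that the largest cluster is halved each time. After $\log n$ changes the spectrum is simple, and the sign is obtained in a Krylov basis.

### 1.3. Main result

**Theorem 1.1.** *Let $m\ge n\ge2$, $0<\varepsilon<1/2$ and $b=\lceil\log(m/\varepsilon)\rceil$. Given a short $M\in\mathbb C^{m\times n}$ with $\|M\|\le1$, a randomized algorithm returns an $\varepsilon$-SVD of $M$. The output is always correct. The expected number of products is*
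$$O\Big(\frac mn+\log n\cdot\min\{\log(nb),\ \log^2n\}\Big),$$
*and the expected overhead is $O(mnb\log^3(nb))$.*

An input which is not short can be rounded first. We deduce Theorem 1.1 from its Hermitian version.

**Theorem 1.2.** *Let $n\ge2$ and $b\ge\log n$. Given a short Hermitian $A$ of order $n$ with $\|A\|\le1$, a randomized algorithm returns a square matrix $V$ and a real diagonal $\Lambda$ with*
$$\|E(V)\|\le2^{-b},\qquad\|V^*AV-\Lambda\|\le2^{-b}.$$
*The output is always correct. The expected number of products is $O(\log n\cdot\min\{\log(nb),\log^2n\})$, and the expected overhead is $O(\Upsilon\log^2n)$, which is $O(n^2b\log^3(nb))$.*

### 1.4. Bit complexity

Let $\mathsf{MM}(n,b)$ be the bit cost of any algorithm that multiplies $n\times n$ matrices of $b$-bit integers. A square $\varepsilon$-SVD then has expected cost
$$O\big(\mathsf{MM}(n,b)\log^3n+n^2b\log^3(nb)\big).$$
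The second term is the size of the output up to logarithms. The constants are absolute, and the content of the theorems lies in this uniformity in $n$, $b$ and the spectrum.

We do not claim polylogarithmic parallel time, because the overhead includes Euclid's algorithm on integers of $O(nb)$ bits. We prove no lower bound and report no experiments.

### 1.5. Outline of this paper

Section 2 discusses earlier work. Sections 3 and 4 treat polar factors and inverses. Section 5 splits a Hermitian matrix. Section 6 reduces both theorems to the cost of the sign function, which is bounded in Sections 7 and 8. Section 9 collects three lemmas.

## 2. Related works and discussion

### 2.1. Short overview of global methods

Spectral divide and conquer is analysed by Banks, Garza-Vargas, Kulkarni and Srivastava [2]. Their cost is that of $O(\log^2(n/\varepsilon))$ multiplications, with $O(\log^4(n/\varepsilon)\log n)$ bits. Shah [21] reduces the precision to $O(b)$ for Hermitian matrices, and Colbrook [6] does so for the Schur form in nearly cubic time. In these works the bound on the number of matrix operations grows at least linearly with $\log(1/\varepsilon)$. This is also true of the repeated squaring method of Ben-Or and Eldar [3]. The rational iterations of [15, 16] need few steps for one cut, but each step requires an inversion or a QR factorization.

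In exact real arithmetic, the leading term of the operation count is known to be independent of $\varepsilon$; see Pan and Chen [18] and Sobczyk [22]. We do not improve those counts. Direct reductions, including the stable ones of [8], consist of long chains of dependent multiplications of various sizes. The Krylov method of Keller-Gehrig [13] uses $O(\log n)$ multiplications, but its basis may have condition number $2^{\Omega(nb)}$.

To our knowledge, for entries of $O(b)$ bits and a nearly quadratic overhead, no earlier bound on the number of products is both polylogarithmic in $n$ and sublinear in $\log(1/\varepsilon)$.

### 2.2. The Armentano–Yakoubsohn method

The maps of [1] extend the third order update of Davies and Smith [7] to every order. Their corrections divide by the differences $\sigma_i-\sigma_j$, which explains the gap in their convergence test. For clusters they either let $\Sigma$ be block diagonal or keep one singular value per cluster. Ogita and Aishima [17] treat a cluster by shifting it and solving a smaller eigenproblem.

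We keep two features of [1]: polynomial approximation of the polar factor, and the use of a decomposition of lower precision to detect clusters. The difference is that we resolve all clusters, however deeply they are nested.

### 2.3. Origin of the tools

Section 4 is assembled from exact linear algebra. It uses Storjohann's high-order lifting [23] in the form given in [19], the outer product formula for the adjugate and the cutting of long entries into digits [5, 24], and an argument in the style of Eberly, Giesbrecht and Villard [9]. We give a proof because we need an approximate statement for real matrices. Kelner [14] uses $p$-adic lifting for sparse numerical systems.

Balanced cuts are classical in root finding [4], and the estimate in Lemma 5.1 is of the kind used in randomized range finding [11]. The extraction of a basis from a projector follows [2, 21]. Evaluating a matrix polynomial in a Krylov basis goes back to [10, 13]. We have not seen elsewhere the choice of the cut in Section 5 or the breaking of clusters in Section 8.

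## 3. Approximation of polar factors

For an invertible $Y$ let $\pi(Y)=Y(Y^*Y)^{-1/2}$. If $F$ is Hermitian, then $\pi(F)=\operatorname{sign}F$. Conversely,
$$\operatorname{sign}\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}=\begin{pmatrix}0&\pi(Y)\\\pi(Y)^*&0\end{pmatrix}. \tag{3.1}$$
We use the Newton–Schulz iteration, which is the case $p=1$ of [1, Section 3]:
$$Y_0=Y,\qquad Y_{j+1}=Y_j\big(I-\tfrac12E(Y_j)\big). \tag{3.2}$$

**Lemma 3.1.** *Let $\|Y\|\le1$ and $e=\|E(Y)\|<1$. Then $\|Y_j-\pi(Y)\|\le e^{2^j}$. If the input and each step are perturbed by at most $\eta$, and $9^j\eta\le1$, then the $j$-th iterate changes by at most $9^j\eta$.*

*Proof.* The iteration keeps the singular vectors and maps $\sigma\in(0,1]$ to $\sigma(3-\sigma^2)/2\in(0,1]$. It maps $u=1-\sigma^2$ to $u^2(3+u)/4\le u^2$, and $1-\sigma\le u$. On the ball of radius $2$, the map (3.2) has Lipschitz constant at most $7.5$. The second claim follows by induction. ∎

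**Definition 3.2.** A *sign method of cost $T$* is, for each constant $c$, a randomized algorithm with the following properties. On every short input of order at most $2n$, it uses $O(T)$ products and overhead $O(\Upsilon\log n)$. If the input $F$ is Hermitian and its eigenvalues have moduli in $[n^{-c},1]$, then with probability at least $3/4$ the output is within $2^{-cb}$ of $\operatorname{sign}F$.

We use the following remark without further mention. Sums, products, inverses of matrices with $\|A^{-1}\|\le2^{O(b)}$, and signs with gap $n^{-O(1)}$ amplify errors by at most $2^{O(b)}$. For signs this is Lemma 9.3. A bounded number of these operations can thus be composed with short numbers. Each level of the algorithms below restarts from an exactly stored matrix, so the precision does not grow from level to level.

## 4. Inversion of ill-conditioned matrices

**Proposition 4.1.** *Let $A$ be short, of order $O(n)$, with $\|A^{-1}\|\le2^{O(b)}$. Then $A^{-1}$ is available, through an algorithm whose output is always correct, with an expected number $O(\log n)$ of products and expected overhead $O(\Upsilon)$.*

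We separate real and imaginary parts, rescale $A$, and multiply $n$ and $b$ by constants. It is then enough to treat a real $A$ of order $n$ with $\|A\|\le1$ and $\|A^{-1}\|\le2^b$, and to reach the error $2^{-b}$.

### 4.1. A nearby integer matrix

Put $L=2^{6b}$, $S=2^{13b}$ and $\mu=2^{81b}$. Let $\Xi$ have independent entries, uniform in $\{0,\dots,L-1\}$, and define
$$B=I+\mu\big(\lfloor SA\rfloor+\Xi\big)=\mu S(A+\Delta),$$
where the floor is taken entrywise. Then $\|\Delta\|\le(nL+1)/S\le2^{1-6b}$. Hence
$$\|\mu SB^{-1}\|\le2^{b+1},\qquad\|\mu SB^{-1}-A^{-1}\|\le2^{2-4b}. \tag{4.1}$$
Also $\|B\|\le2\mu S=:2^h$. Every minor of $B$ has modulus at most $2^H$, where $H=nh\le2^{2b}$.

Let $D_k$ be the leading principal minor of order $k$, with $D_0=1$, and let $d=D_n$. Since $B\equiv I\pmod\mu$, every $D_k$ is congruent to $1$ modulo $\mu$. Lemma 4.2 below shows that, with probability at least $1/2$,
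$$\gcd(D_n,D_{n-1})<\mu/2. \tag{4.2}$$

### 4.2. Proof of Proposition 4.1

We describe one trial and show that it succeeds under (4.2).

*Step 1: one row and one column of $B^{-1}$, $2$-adically.* Let $X=\mu^2$. Then $B(2I-B)\equiv I\pmod X$. Starting from $W_0=I$, define the integer matrices
$$C_j=(2I-B)W_j\bmod X,\qquad R_j=(W_j-BC_j)/X,\qquad W_{j+1}=R_j^2,$$
with the entries of $C_j$ in $[0,X)$. Let $\rho=2n2^h$, so that $X\ge2\rho$. If $\|W_j\|\le\rho^2$, then $\|R_j\|\le\rho^2/X+n2^h\le\rho$. By induction all these matrices are short.

Put $e_j=2^{j+1}-1$, $Z_0=C_0$ and
$$Z_{j+1}=Z_j(I+X^{e_j}R_j)+X^{2e_j}C_{j+1}. \tag{4.3}$$
Then
$$B^{-1}=Z_j+X^{e_j}B^{-1}R_j.$$
For $j=0$ this is the definition of $R_0$. To pass to $j+1$, substitute the identity into itself and use $B^{-1}R_j^2=C_{j+1}+XB^{-1}R_{j+1}$. As $d$ is odd, we get $B^{-1}\equiv Z_j\pmod{X^{e_j}}$.

Stop at the first $e=e_j\ge2n$. Then $e<4n$ and $X^e>2^{2H+2}$. We apply (4.3) only to the last row, modulo $X^e$. The entries of this row have at most $4n$ digits in base $X$, so multiplying it by $R_j$ takes four products. The same procedure applied to $B^T$ gives the last column.

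*Step 2: the same row and column, exactly.* Rational reconstruction gives
$$(B^{-1})_{nn}=D_{n-1}/d=a/s$$
in lowest terms, with $s>0$. Write $d=gs$ and $D_{n-1}=ga$. By (4.2), $|g|<\mu/2$. Since $gs\equiv1\pmod\mu$, the integer $g$ is the residue of $s^{-1}$ modulo $\mu$ of least modulus. So $g$ and $d$ are known.

Let $B^\sharp=dB^{-1}$ be the adjugate. Multiplying the output of Step 1 by $d$ and taking least residues modulo $X^e$ gives the integers $u_i=B^\sharp_{in}$ and $v_j=B^\sharp_{nj}$.

*Step 3: all entries.* Compute $\alpha\in[0,s)$ with $\alpha a\equiv1\pmod s$. Then $\alpha B^\sharp_{nn}\equiv g\pmod d$. By Jacobi's identity, every $2\times2$ minor of $B^\sharp$ is divisible by $d$. Thus $gB^\sharp_{ij}\equiv\alpha u_iv_j\pmod d$, that is,
$$g(B^{-1})_{ij}\equiv u_iw_j\pmod 1,\qquad w_j=\alpha v_j/d.$$
Write $u_i\bmod|d|=\sum_{t<n}u_{it}2^{ht}$ with $0\le u_{it}<2^h$. With braces for fractional parts, we obtain
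$$g(B^{-1})_{ij}\equiv\sum_{t=0}^{n-1}u_{it}\,\{2^{ht}w_j\}\pmod1. \tag{4.4}$$

Truncate each fractional part to $2h+5b$ bits. For a fixed $j$, all of them are read from one binary expansion of $w_j$. The right side of (4.4) is now one product, with an error of at most $2^{-h-4b}$ in each entry.

By (4.1) and (4.2), $\|gB^{-1}\|\le2^b/S\le1/4$. Reduction modulo $1$ into $(-1/2,1/2]$ therefore gives $g(B^{-1})_{ij}$ itself, with the same error. Multiply by $\mu S/g$ and round. The result $Z$ satisfies $\|Z-A^{-1}\|\le2^{2-3b}$.

*Step 4: verification.* Accept $Z$ if $\|I-AZ\|_F\le2^{-2b}$. This holds under (4.2), and it always implies $\|Z-A^{-1}\|\le2^{-b}$. If the test fails, or if Step 2 gives $|d|>2^H$, start a new trial.

A trial uses $O(\log n)$ products. Its overhead comes from $O(\log n)$ matrix additions, $O(n^2)$ operations on short numbers, $O(n)$ multiplications and divisions on $O(nb)$ bits, and $O(1)$ Euclidean algorithms on $O(nb)$ bits. The total is $O(\Upsilon)$. ∎

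### 4.3. Technical lemma

**Lemma 4.2.** *Inequality (4.2) holds with probability at least $1/2$.*

*Proof.* Let $p_0=2^{4b}$. Only odd primes divide the $D_k$, and $\mu$ is invertible modulo their powers.

*Large primes.* Let $k\ge2$ and condition on the leading block $B_{k-1}$ of order $k-1$. Suppose that no prime $p\ge p_0$ divides both $D_{k-1}$ and $D_{k-2}$, which is true for $k=2$. Let $p\ge p_0$ be one of the at most $H$ primes dividing $D_{k-1}$.

If $x^T$ and $y$ are the row and the column which border $B_{k-1}$, then
$$D_k\equiv-x^T\operatorname{adj}(B_{k-1})\,y\pmod p.$$
This expression is affine in each of $\Xi_{k,k-1}$ and $\Xi_{k-1,k}$. The coefficient of their product is $-\mu^2D_{k-2}\not\equiv0$. It therefore vanishes modulo $p$ with probability at most $2(1/p+1/L)\le4/p_0$.

Summing over $p$ and $k$, the probability that a prime $p\ge p_0$ divides both $D_n$ and $D_{n-1}$ is at most $4nH/p_0\le1/4$.

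*Small primes.* Let $\mathcal L_k$ be the set of integer vectors in the real span of the first $k$ columns of $B$. Identify $\mathbb Z^n/\mathcal L_{k-1}$ with $\mathbb Z^r$, where $r=n-k+1$. Let $\gamma_k$ be the gcd of the coordinates of the image of column $k$. In a basis of $\mathbb Z^n$ adapted to the $\mathcal L_k$, the matrix $B$ is triangular. Hence $|d|=\prod_k\gamma_k$.

Condition on the first $k-1$ columns and fix an odd prime $p$. The quotient map is onto, so its matrix has $r$ columns which are independent modulo $p$. Fix the other $n-r$ entries of column $k$. Then $p^j\mid\gamma_k$ forces each of the remaining $r$ entries of $\Xi$ into one class modulo $p^j$. This has probability at most $\theta_j^r$, where $\theta_j=p^{-j}+1/L\le1/2$. The $p$-adic valuation of $d$ thus satisfies
$$\mathbb E\,v_p(d)\le\sum_{j=1}^H\sum_{r\ge1}\theta_j^r\le\frac2{p-1}+\frac{2H}L\le\frac3p+\frac2{p_0}.$$

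Let $d_0=\prod_{p<p_0}p^{v_p(d)}$. The inequality $\sum_{p\le x}(\ln p)/p<\ln x$ of [20] gives $\mathbb E\ln d_0\le5\ln p_0$. By Markov's inequality, $d_0<p_0^{20}=2^{80b}$ with probability at least $3/4$. Outside the two exceptional events, the gcd divides $d_0<\mu/2$. ∎

## 5. Splitting of a Hermitian matrix

From now on $\delta=2^{-4b}$, $N$ is the power of two in $[4n,8n)$, and $\beta$ is the constant of Lemma 9.2.

### 5.1. Locating the bulk of the spectrum

Let $A$ be Hermitian of order $k\le n$, with $\|A\|\le2$. Let $\rho(A)$ be the least radius of a closed interval which contains all the eigenvalues except at most $\beta k$.

The mean and the variance of the eigenvalues do not reveal $\rho(A)$, because a few outliers dominate them. We therefore use weights which suppress the outliers. Let $G$ be a $k\times q$ matrix of independent random signs, with $q=\lfloor k/4\rfloor$, and define
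$$\Pi=\delta^2\big(\delta^2I+GG^T+AGG^TA\big)^{-1},\qquad z=\frac{\operatorname{tr}\Pi A}{\operatorname{tr}\Pi},\qquad r^2=\frac{\operatorname{tr}\Pi(A-zI)^2}{\operatorname{tr}\Pi}. \tag{5.1}$$

**Lemma 5.1.** *At least $3k/8$ eigenvalues of $A$ lie in $[z-2r,z+2r]$. With probability at least $1/2$, we have $r\le\Gamma_0(\rho(A)+\delta)$, where $\Gamma_0$ is an absolute constant.*

*Proof.* We have $0\preceq\Pi\preceq I$, and $\Pi$ is the identity on a subspace of dimension $k-2q$. So $\operatorname{tr}\Pi\ge k/2$.

For an orthonormal eigenbasis $(x_i)$ of $A$, give the $i$-th eigenvalue the weight $x_i^*\Pi x_i\in[0,1]$. Then $z$ and $r^2$ are the weighted mean and variance. By Chebyshev's inequality, the interval $[z-2r,z+2r]$ carries a weight of at least $\frac34\operatorname{tr}\Pi\ge3k/8$. This proves the first claim.

Let $z_0\in[-2,2]$ be the centre of an interval which realizes $\rho=\rho(A)$. Write $A-z_0I=A'+A''$, where $\|A''\|\le\rho$ and the range $\mathcal S$ of $A'$ has dimension at most $\beta k$. This decomposition does not depend on $G$.

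Let $w=\Pi^{1/2}y$ with $\|y\|=1$. By (5.1),
$$\delta^2\|w\|^2+\|G^Tw\|^2+\|G^TAw\|^2=\delta^2.$$
Hence $\|w\|\le1$ and $\|G^T(A-z_0I)w\|\le3\delta$.

If $\beta k<1$, then $A'=0$. Otherwise, on the event of Lemma 9.2,
$$\tfrac12\sqrt q\,\|A'w\|\le\|G^TA'w\|\le3\delta+C_0\sqrt q\,\rho.$$
In both cases $\|(A-z_0I)\Pi^{1/2}\|\le6\delta+(2C_0+1)\rho$. The variance is at most the second moment about $z_0$, so
$$r^2\le\frac{\|(A-z_0I)\Pi^{1/2}\|_F^2}{\operatorname{tr}\Pi}\le2\|(A-z_0I)\Pi^{1/2}\|^2. \qquad∎$$

Fix a power of two $\Gamma\ge5(\Gamma_0+1)$.

### 5.2. The splitting step

The input is a short Hermitian block diagonal matrix $\mathbf A$ of order $n$, with $\|\mathbf A\|\le2$. Steps 1–4 are applied to every block $A$ of order $k\ge2$. Each product, inversion or call to the sign method is performed once, on the direct sum, and the diagonal blocks of the result are kept.

1. From approximations of (5.1), compute a short $\tilde z$ and a power of two $R$ such that $|\tilde z-z|\le\delta$ and $r+\delta\le R\le5(r+\delta)$. Put $\tau=R/(4\Gamma)$.
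2. Divide $[\tilde z-2R,\tilde z+2R]$ into $8\Gamma$ intervals of radius $\tau$. Let $x$ be the centre of one of them, chosen uniformly. Let $t=\tau(1+j/N)$, with $j$ uniform in $\{1,\dots,N\}$.
3. Use Proposition 4.1 and the sign method to approximate
$$F=2t^2\big(t^2I+(A-xI)^2\big)^{-1}-I,\qquad P=\tfrac12\big(I+\operatorname{sign}(F/2)\big).$$
The matrix $P$ is the spectral projector of $A$ for $|\lambda-x|<t$. Obtain its rank $k_1$ by rounding the trace.
4. Draw $G_1$ and $G_2$, with $k_1$ and $k-k_1$ columns and independent entries uniform in $\{1/N,2/N,\dots,1\}$. By (3.1), approximate $\pi(Y)$ within $\delta^2$, where
$$Y=\frac1{2n}\big(PG_1,\ (I-P)G_2\big).$$
5. Let $Q$ be the direct sum of these approximations, with $1$ on the blocks of order one. Cut each block into blocks of orders $k_1$ and $k-k_1$. Test whether $E(Q)$, and the part of $Q^*\mathbf AQ$ outside the new blocks, both have Frobenius norm at most $\delta$. If not, or if an earlier step could not be carried out, return $Q=I$ and $\mathbf A'=\mathbf A$.
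6. Otherwise delete that outside part and round the entries to multiples of $\delta^2$, keeping the matrix Hermitian. If a new block has an off-diagonal part of Frobenius norm at most $2n\delta$, delete this part and regard the block as blocks of order one. Return $Q$ and the resulting matrix $\mathbf A'$.

### 5.3. Error analysis

**Proposition 5.2.** *Suppose that there is a sign method of cost $T\ge\log n$. The splitting step has expected cost $O(T)$ products and overhead $O(\Upsilon\log n)$. Its output always satisfies*
$$\|E(Q)\|\le\delta,\qquad\|Q^*\mathbf AQ-\mathbf A'\|\le3n\delta.$$
*Let $\theta=\min\{\beta,3/(64\Gamma)\}$. With probability at least $1/(64\Gamma)$, a given block of order $k\ge2$ is replaced by blocks which all have order one or order at most $(1-\theta)k$.*

*Proof.* The step makes two inversions, two calls to the sign method and $O(1)$ other products. Both inverses have norm at most $2^{O(b)}$, since $t\ge\delta/(4\Gamma)$. This gives the cost. The two inequalities follow from Steps 5 and 6.

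Condition on Step 1 and on the centres $x$. We first show that, with probability at least $1/4$, both calls to the sign method are accurate.

For a given eigenvalue $\lambda$, at most one value of $j$ gives $\big||\lambda-x|-t\big|<\tau/(2N)$. So, except with probability $n/N\le1/4$, all eigenvalues of all blocks satisfy $\big||\lambda-x|-t\big|\ge t/(4N)$. With $\xi=|\lambda-x|$, the corresponding eigenvalue of $F$ then has modulus
$$\frac{|t^2-\xi^2|}{t^2+\xi^2}\ge\frac{|t-\xi|}{t+\xi}\ge\frac1{8N+1}.$$
This modulus is also at most one.

Next, $\|Y\|\le1/2$. Consider a column $Pg/(2n)$ of $Y$. The range of $P$ contains a unit vector $\nu$ which is orthogonal to all the other columns and does not depend on $g$. The distance of this column to the span of the others is at least $|\nu^*g|/(2n)$. The same holds in the second group of columns. By Lemma 9.1, except with probability $n/N\le1/4$, every block satisfies $\sigma_{\min}(Y)\ge1/(4Nn^2)$.

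Thus, with probability at least $1/2$, both calls have admissible inputs provided that the first one succeeds. Both succeed with probability at least $\frac12(\frac34)^2>\frac14$.

In that case the test of Step 5 is passed. Indeed $Y^*Y$ is block diagonal, so the first $k_1$ columns of $\pi(Y)$ span the range of $P$. Therefore $\pi(Y)^*A\,\pi(Y)=A_1\oplus A_2$, where $A_1$ carries the eigenvalues with $|\lambda-x|<t$.

Now fix a block. By Lemma 5.1, with probability at least $1/2$ we have $R\le\Gamma(\rho(A)+\delta)$. The interval of Step 2 always contains at least $3k/8$ eigenvalues. So, with conditional probability at least $1/(8\Gamma)$, the interval $[x-\tau,x+\tau]$ contains at least $3k/(64\Gamma)$ of them. Together with the success of the two calls, these events have probability at least $1/(64\Gamma)$. Assume that they all occur.

Then $A_2$ has order at most $(1-\theta)k$. If $A_1$ has order greater than $(1-\beta)k$, then $\rho(A)\le t\le2\tau$, and
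$$4\Gamma\tau=R\le\Gamma(2\tau+\delta).$$
Hence $t\le2\tau\le\delta$ and $\|A_1-xI\|\le\delta$. The computed block is within $2\delta$ of $xI$, so Step 6 replaces it by blocks of order one. ∎

## 6. Complexity analysis: a general result

**Theorem 6.1.** *Suppose that there is a sign method of cost $T\ge\log n$ at precision $O(b)$. Then the conclusions of Theorems 1.2 and 1.1 hold with $O(T\log n)$ and $O(m/n+T\log n)$ expected products respectively.*

*Proof.* *The Hermitian case.* Start from $\mathbf A=A$, regarded as one block, and $V=I$. Repeat the splitting step. Each time, replace $V$ by $VQ$, rounded with error at most $\delta$.

Let $\Phi$ be the sum of the squares of the orders of the blocks of order at least two. No block increases its contribution to $\Phi$. In the event of Proposition 5.2, its contribution is multiplied by at most $1-\theta$. After $J$ steps we thus have
$$\mathbb E\,\Phi\le n^2\Big(1-\frac\theta{64\Gamma}\Big)^J.$$
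Take $J=O(\log n)$ such that this is at most $1/2$. Then $\mathbf A$ is a diagonal matrix $\Lambda$ with probability at least $1/2$. If it is not, start again.

At each step $\|Q-\pi(Q)\|\le\delta$, so
$$\|\pi(Q)^*\mathbf A\,\pi(Q)-\mathbf A'\|\le6n\delta.$$
Let $W$ be the product of the unitary matrices $\pi(Q)$. By induction $\|\mathbf A\|\le2$ throughout, and at the end
$$\|W^*AW-\Lambda\|\le6Jn\delta,\qquad\|V-W\|\le3J\delta.$$
Since $J=O(b)$, $n\le2^b$ and $\delta=2^{-4b}$, both errors of Theorem 1.2 are at most $2^{-b}$. The costs follow from Proposition 5.2.

*The SVD.* Put $\xi=2^{-2b-2}$. Let $M'$ be obtained by adding $\xi G$ to the first $n$ rows of $M$, where the $n\times n$ matrix $G$ has independent entries uniform in $\{1/N,\dots,1\}$. Then $\|M'-M\|\le\varepsilon/8$. Apply Lemma 9.1 to the columns of the top square block of $M'$. With probability at least $3/4$,
$$\sigma_{\min}(M')\ge\sigma:=\xi/(2Nn).$$

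Form $A=M'^*M'$ with $O(m/n)$ products. Apply the Hermitian case to $A/2$, with $b$ multiplied by a constant, to get
$$\|E(V)\|,\ \|V^*AV-\Lambda\|\le\varepsilon\sigma^2/100.$$
If $\sigma_{\min}(M')\ge\sigma$, then $\Lambda\succeq(\sigma^2/2)I$. Test this last inequality, and start again if it fails.

Put $\Sigma=\Lambda^{1/2}$ and $U=M'V\Sigma^{-1}$. Then
$$E(U)=\Sigma^{-1}(V^*AV-\Lambda)\Sigma^{-1},\quad U^*M'V-\Sigma=E(U)\Sigma,\quad M'-U\Sigma V^*=M'(I-VV^*).$$
Each of these has norm at most $\varepsilon/25$. Replacing $M'$ by $M$ adds at most $\varepsilon/4$. So (1.1) holds after $U$ and $\Sigma$ are rounded to short matrices. Computing $U$ takes $O(m/n)$ products and overhead $O(mnb\log b)$. ∎

## 7. Proof of Theorems 1.1 and 1.2: the bound $\log n\,\log(nb)$

If the eigenvalues of $F$ have moduli in $[n^{-c},1]$, then $\|E(F)\|\le1-n^{-2c}$. By Lemma 3.1, $j=O(\log(nb))$ steps of (3.2) reach the error $2^{-cb}$. The rounding errors are amplified by $9^j=(nb)^{O(1)}\le2^{O(b)}$. On an inadmissible input we stop as soon as an entry exceeds $2$ in modulus.

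This is a sign method of cost $\log(nb)$, and Theorem 6.1 gives the first bound.

## 8. Proof of Theorems 1.1 and 1.2: the bound $\log^3n$

It remains to construct a sign method of cost $\log^2n$. Let $F$ be short and Hermitian, with eigenvalues of moduli in $[n^{-c},1]$. After padding with an identity, we may assume that its order is a power of two, again denoted by $n$.

Let $b_1$ be a sufficiently large integer constant, depending on $c$. If $b<b_1n^5$, the method of Section 7 has cost $O(\log n)$. So we assume that $b\ge b_1n^5$.

### 8.1. Notations and definition of the clusters

Put
$$\ell=\lfloor b/n^4\rfloor,\qquad\gamma=2^{-\ell}\le2^{-b_1n}.$$
Thus $1/\gamma$ exceeds each of the factors $C^n$ and $n^C$ which occur below, while $\gamma^{-O(n^2)}\le2^{O(b)}$. Since $\ell\ge b/(2n^4)$, Lemma 3.1 gives the following fact.

> (∗) If $Y$ is available, $\|Y\|\le1$ and $\|E(Y)\|\le\gamma$, then $\pi(Y)$ is available with $O(\log n)$ more products.

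We first diagonalize $F/2$, suitably rounded, by the algorithm of Section 7 with the *lower* precision $b'=8n^2\ell\le8b/n^2$. We perform its multiplications by the schoolbook rule and charge them to the overhead. Each costs $O(n^3b'\log b')=O(nb\log b)$. The whole run therefore has expected overhead $O(\Upsilon\log n)$ and uses no product.

It yields $V_0$ and a sorted real diagonal matrix $\Lambda=\operatorname{diag}(\lambda_i)$, with $\|E(V_0)\|$ and $\|V_0^*FV_0-\Lambda\|$ both $O(\gamma^{8n^2})$. By (∗) applied to $(1-\gamma^2)V_0$, the unitary matrix $V=\pi(V_0)$ is available.

We have $\operatorname{sign}F=V\operatorname{sign}(V^*FV)V^*$. So we may replace $F$ by a short Hermitian approximation of $V^*FV$, and assume that
$$\|F-\Lambda\|_F\le\gamma^{7n^2}.$$

One of the $n$ intervals $[\gamma^{2j+2},\gamma^{2j})$, $1\le j\le n$, contains none of the $n-1$ differences $\lambda_{i+1}-\lambda_i$. Write it as $[g\gamma^2,g)$, so that $\gamma^{2n}\le g\le\gamma^2$. The number $g$ is fixed from now on. Cutting the list of indices at the differences which are at least $g$ gives an $n$-state in the following sense.

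**Definition 8.1.** Let $s\le n$ be a power of two. An *$s$-state with error $\eta$* consists of a short Hermitian $F$, a short real diagonal $\Lambda$, and a partition of $\{1,\dots,n\}$ into *clusters* of at most $s$ consecutive indices, such that:

1. $|\lambda_i-\lambda_j|\le ng\gamma^2$ if $i$ and $j$ are in the same cluster, and $|\lambda_i-\lambda_j|\ge g$ otherwise;
2. for each $i$, either $n^{-c}/2\le|\lambda_i|\le3/2$ or $|\lambda_i|=2+i/n$;
3. $\|F-\Lambda\|_F\le\eta\le\gamma^{4n^2}$.

In such a state $\|F\|\le4$, and the entries of a cluster have the same sign. By Weyl's inequality, each eigenvalue of $F$ is within $\eta\le g\gamma^2$ of some $\lambda_i$, and so is attached to one cluster.

For a set $\mathcal C$ of clusters, let $P_{\mathcal C}$ be the corresponding spectral projector of $F$, and $I_{\mathcal C}$ the corresponding coordinate projector. Apply Lemma 9.3 to the indicator function of the $g/4$-neighbourhood of the entries of $\mathcal C$. This gives
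$$\|P_{\mathcal C}-I_{\mathcal C}\|_F\le2\eta/g. \tag{8.1}$$

### 8.2. The projector on a few clusters

The next proposition rests on a trade-off. Small clusters allow a deep Krylov basis, and a deep Krylov basis allows a rational function of high degree.

**Proposition 8.2.** *In an $s$-state, let $\mathcal C$ be a set of at most $2n/s$ clusters. Then $P_{\mathcal C}$ is available with an expected number $O(\log n)$ of products and expected overhead $O(\Upsilon)$.*

*Proof.* Let $d=n/s$. Let $G$ be the $n\times s$ matrix made of $d$ stacked copies of $I_s$, and put
$$K=(G,FG,\dots,F^{d-1}G),\qquad K_\Lambda=(G,\Lambda G,\dots,\Lambda^{d-1}G).$$

Up to permutations, $K_\Lambda$ is a direct sum of Vandermonde matrices with nodes $\lambda_j,\lambda_{j+s},\dots,\lambda_{j+(d-1)s}$. These nodes belong to different clusters. So they lie in $[-3,3]$ at mutual distances at least $g$. The coefficients of each Lagrange polynomial have moduli adding up to at most $(4/g)^{d-1}$. Hence
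$$\|K_\Lambda^{-1}\|\le(8/g)^n\le\gamma^{-3n^2}.$$
Moreover $\|K-K_\Lambda\|\le n^34^n\eta\le\gamma^{3n^2}/2$. Therefore $\|K^{-1}\|\le2\gamma^{-3n^2}$.

Choose an entry $z_a$ of $\Lambda$ in each cluster $a\in\mathcal C$, put $\tau=g\gamma$, and define
$$p(x)=\prod_{a\in\mathcal C}(x-z_a)^2,\qquad q(x)=\prod_{a\in\mathcal C}\big((x-z_a)^2+\tau^2\big),\qquad\phi=p/q.$$
On the real line $0\le\phi\le1$. If an eigenvalue $x$ of $F$ is attached to $\mathcal C$, then
$$\phi(x)\le(2ng\gamma^2)^2/\tau^2=4n^2\gamma^2.$$
Otherwise $|x-z_a|\ge g/2$ for all $a$, and $1-\phi(x)\le4n\gamma^2$. Thus $Y=I-2\phi(F)$ satisfies
$$\|Y\|\le1,\qquad\|E(Y)\|\le16n^2\gamma^2\le\gamma,\qquad\pi(Y)=2P_{\mathcal C}-I.$$
By (∗), it is enough to show that $\phi(F)$ is available.

The polynomials $p$ and $q$ have degree at most $4d$. Their coefficients are obtained with $O(n^2)$ scalar operations. Compute $F,F^2,F^4,\dots$ and use them to double the list $G,FG,F^2G,\dots$ until it reaches $F^{4d}G$. This list has $O(n)$ columns, so it takes $O(\log n)$ products.

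Linear combinations give $p(F)G$ and $q(F)G$ with $O(n^2)$ scalar operations. The same doubling, started from these two matrices, gives $p(F)K$ and $q(F)K$. All the norms involved are at most $2^{O(n)}$. Rounding errors are thus amplified by at most $2^{O(n\log n)}\le2^{O(b)}$.

Finally,
$$\phi(F)=\big(p(F)K\big)\big(q(F)K\big)^{-1},\qquad\|(q(F)K)^{-1}\|\le2\gamma^{-3n^2}\tau^{-2n}\le2^{O(b)}.$$
Proposition 4.1 completes the proof. ∎

### 8.3. Breaking the large clusters

**Proposition 8.3.** *Consider an $s$-state with $s\ge2$ and error $\eta$. There is a Hermitian matrix $F'$, available with an expected number $O(\log n)$ of products and expected overhead $O(\Upsilon)$, such that $\operatorname{sign}F'=\operatorname{sign}F$. There are also an explicit $\Lambda'$ and a partition into clusters of at most $s/2$ indices which satisfy conditions 1 and 2 of Definition 8.1, with*
$$\|F'-\Lambda'\|_F\le37\eta/g.$$

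*Proof.* Fewer than $2n/s$ clusters have more than $s/2$ indices. Let $P_+$ and $P_-$ be the spectral projectors on the positive and on the negative ones among them, and let $I_\pm$ be the coordinate projectors. By Proposition 8.2, $P_+$ and $P_-$ are available. With $D=\operatorname{diag}(2+i/n)$, define
$$F'=(I-P_+-P_-)F+P_+DP_+-P_-DP_-,$$
$$\Lambda'=(I-I_+-I_-)\Lambda+I_+D-I_-D.$$

The ranges of $P_+$, $P_-$ and $I-P_+-P_-$ are orthogonal and invariant under both $F$ and $F'$. Both matrices are positive definite on the first and negative definite on the second. They agree on the third. So they have the same sign.

Replace each large cluster by singletons. A new diagonal entry $\pm(2+i/n)$ is at distance at least $1/n\ge g$ from every other entry, so conditions 1 and 2 hold. Since $\|\Lambda\|,\|D\|\le3$, inequality (8.1) gives
$$\|F'-\Lambda'\|_F\le\eta+12\eta/g+24\eta/g\le37\eta/g. \qquad∎$$

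### 8.4. Proof

Apply Proposition 8.3 for $s=n,n/2,\dots,2$. Each time, replace $F'$ by a short Hermitian approximation. Since $38/g\le\gamma^{-3n}$, the error after $i$ applications is at most $\gamma^{7n^2-3ni}$. As $i\le\log n\le n$, condition 3 holds throughout.

All the eigenvalues keep a modulus of at least $n^{-c}/4$. By Lemma 9.3, each rounding changes the sign by at most $n^{O(1)}$ times the rounding error, and these changes add up.

We end with a $1$-state. Proposition 8.2 now applies to the set of all positive clusters. It gives their projector $P$, and the sign is $2P-I$.

The expected cost is $O(\log^2n)$ products and overhead $O(\Upsilon\log n)$. We stop the run if a number exceeds its prescribed length, or if either cost exceeds eight times its expected bound. On an admissible input, Markov's inequality shows that this happens with probability at most $1/4$.

We have obtained a sign method of cost $\log^2n$. Together with Section 7 and Theorem 6.1, this proves Theorems 1.1 and 1.2. ∎

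## 9. Useful lemmas

**Lemma 9.1.** *Let $g$ be uniform in $\{1/N,\dots,1\}^k$, let $\nu\in\mathbb C^k$ be a unit vector and let $z\in\mathbb C$. Then $|\nu^*g-z|<1/(2N\sqrt k)$ with probability at most $1/N$. If each column of a $k\times k$ matrix $Y$ is at distance at least $u>0$ from the span of the others, then $\sigma_{\min}(Y)\ge u/\sqrt k$.*

*Proof.* Some coordinate satisfies $|\nu_i|\ge k^{-1/2}$. Fix the other coordinates of $g$. The $N$ possible values of $\nu^*g$ are then at mutual distances at least $1/(N\sqrt k)$, so at most one lies in the disc. For the second claim, the norms of the rows of $Y^{-1}$ are the reciprocals of the given distances. ∎

**Lemma 9.2.** *There are absolute constants $0<\beta\le1/8$ and $C_0$ with the following property. Let $k\ge1/\beta$ and $q=\lfloor k/4\rfloor$. Let $\mathcal S\subset\mathbb C^k$ be a subspace of dimension at most $\beta k$, and $G$ a $k\times q$ matrix of independent signs. With probability at least $1/2$,*
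$$\|G\|\le C_0\sqrt q\qquad\text{and}\qquad\|G^Ty\|\ge\tfrac12\sqrt q\,\|y\|\quad\text{for all }y\in\mathcal S.$$

*Proof.* We use [25, Theorem 4.6.1]. Let $Z$ be a real $q\times d$ matrix with independent, centred, isotropic rows, whose sub-gaussian norms are bounded by an absolute constant. With probability at least $1-2e^{-4}$, every unit vector $x$ satisfies
$$\big|\,\|Zx\|-\sqrt q\,\big|\le C(\sqrt d+2).$$

Apply this to $G^T$. Apply it also to $G^TO$, where the columns of $O$ are an orthonormal basis of a real subspace of dimension at most $2\beta k$ whose complexification contains $\mathcal S$. We have $q\ge k/8$ and $2\le2\sqrt{\beta k}$. For $\beta$ small enough, $C(\sqrt{2\beta k}+2)\le\sqrt q/2$. ∎

**Lemma 9.3.** *Let $A$ and $B$ be Hermitian. Suppose that $|f(a)-f(a')|\le L|a-a'|$ for every eigenvalue $a$ of $A$ and every eigenvalue $a'$ of $B$. Then*
$$\|f(A)-f(B)\|_F\le L\|A-B\|_F.$$
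*For $f=\operatorname{sign}$ one may take $L=1/\sigma$ if all these eigenvalues have modulus at least $\sigma$.*

*Proof.* Let $Ax=ax$ and $By=a'y$. Then $x^*(f(A)-f(B))y=(f(a)-f(a'))x^*y$ and $x^*(A-B)y=(a-a')x^*y$. Sum the squared moduli over two orthonormal eigenbases. ∎
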